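# Known Signs Make Multilinear Inversion Tractable at the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $p$ signals in $\mathbb R^L$ or $\mathbb C^L$ from a multilinear polynomial applied to them entrywise. Signal $j$ has known signs and lies in a known Gaussian subspace of dimension $K_j$. The polynomial may be unknown. In the complex case, where the sign of an entry is its quadrant, we give a polynomial-time algorithm that succeeds when $L\ge(1+\varepsilon)(K_1+\dots+K_p)$. This is the information-theoretic threshold, and it is attained for every multilinear polynomial that depends on all its variables. In the real case we prove the same result with an extra factor $6/5$. The recovery error is linear in the noise, and a small constant fraction of the measurements and signs may be adversarial. We also prove a low-degree lower bound indicating that, without signs, no universal factor suffices.

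## 1 Introduction

Many inverse problems ask for several signals from one entrywise combination of them. Self-calibration, and blind deconvolution in the Fourier domain, observe $w_1\circ w_2$ [Ahmed et al. 2014]. Blind demixing observes $w_1\circ w_2+w_3\circ w_4+\cdots$ [Ling and Strohmer 2017]. A cascade of unknown filters gives $w_1\circ\cdots\circ w_p$. In each case the observation is *multilinear*, meaning that it has degree at most one in each signal.

Aghasi et al. [2017] showed that sign information makes the first problem convex. Their program, BranchHull, recovers two real signals in Gaussian subspaces of dimensions $K$ and $N$ once $L$ exceeds $2(K+N)$. They asked about complex signals, outliers, sign errors and more general recovery problems. They also suspected that the error is linear in the noise, although their bound has a square root.

This paper asks how far sign information can go. We consider the following problem.

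$$
\begin{aligned}
&\text{Let:} && w_j^\natural=B_jh_j^\natural,\quad s_j=\operatorname{sign}(w_j^\natural),\quad y=f^\natural(w_1^\natural,\dots,w_p^\natural)+e,\\
&\text{Given:} && y,\ s_1,\dots,s_p,\ B_1,\dots,B_p,\\
&\text{Find:} && f^\natural,\ h_1^\natural,\dots,h_p^\natural\ \text{ up to scaling.}
\end{aligned}\tag{1}
$$

Here $f^\natural$ is a multilinear polynomial acting entrywise, and $e$ is noise.

Bilinear problems are identifiable at essentially the parameter count [Li et al. 2017]. Guarantees for lifting and for local search lose logarithmic factors or unspecified constants [Ahmed et al. 2014; Charisopoulos et al. 2021; McRae 2026]. Some loss may be unavoidable in nonlinear problems. In real phase retrieval, for example, Bayes-optimal message passing needs about $1.13$ measurements per unknown [Barbier et al. 2019].

We show that signs remove this loss for all complex multilinear problems. Suppose that the signals have been estimated with Gaussian errors. A linear measurement would carry one unit of Fisher information about the normalized errors. A nonlinear measurement can carry less, because part of its variance comes from interactions between the errors. We charge each interaction to the variables in it and prove that each variable can pay its share, mainly with its sign. Message passing therefore never stalls above the parameter count.

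### 1.1 Problem Formulation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. For complex $z$, put $\operatorname{sign}z=(\operatorname{sign}\operatorname{Re}z+i\operatorname{sign}\operatorname{Im}z)/\sqrt2$. Thus we assume only the quadrant of an entry, and not its phase. The matrices $B_j\in\mathbb F^{L\times K_j}$ are independent and have i.i.d. standard Gaussian entries.

Identify $f(z)=\sum_{J\subseteq[p]}c_Jz_J$, where $z_J=\prod_{j\in J}z_j$, with its coefficient vector. By rescaling, we take the $h_j^\natural$ to be unit vectors. We assume that $f^\natural$ lies in the compact set
$$\mathcal P=\{f:\ \|f\|\le1,\ \ \|\partial_jf\|\ge\delta\text{ for all }j\}.$$
The second condition says that every signal affects the measurements.

Write $x=(f,h_1,\dots,h_p)$. Replacing $h_j$ by $\lambda_jh_j$ and $c_J$ by $c_J/\lambda_J$ leaves $y$ unchanged. Let $\operatorname{dist}(x,x^\natural)$ be the Euclidean distance from $x$ to the set of such rescalings of $x^\natural$ with all $|\lambda_j-1|\le1/2$. Finally, put
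$$\alpha=1\ \text{ if }\mathbb F=\mathbb C,\qquad \alpha=6/5\ \text{ if }\mathbb F=\mathbb R.$$

### 1.2 Main Results

Fix $p$, $\delta>0$ and $\varepsilon>0$. In Theorems 1 and 2, the algorithm and constants depend only on these parameters and $\mathbb F$. The term $o(1)$ tends to zero as $L\to\infty$, uniformly in the $K_j$ and in the fixed target $x^\natural$.

**Theorem 1 (Noiseless Case).** *There is a randomized algorithm with the following property. Suppose that $e=0$ and*
$$L\ge(1+\varepsilon)\,\alpha\,(K_1+\dots+K_p).\tag{2}$$
*With probability $1-o(1)$, for every $\tau\in(0,1)$, it returns $\hat x$ with $\operatorname{dist}(\hat x,x^\natural)\le\tau$ in $\operatorname{poly}(L,\log(1/\tau))$ arithmetic operations.*

The threshold does not depend on the degree or form of $f^\natural$. The same algorithm tolerates noise, outliers and wrong signs.

**Theorem 2 (Noisy Case).** *There are $\eta,C>0$ such that, under (2), the following holds with probability $1-o(1)$. For every alteration of at most $\eta L$ signs, and every $e$ with*
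$$\nu:=\min_{|E|\le\eta L}\frac1L\sum_{\ell\notin E}|e_\ell|\le\eta,$$
*the output satisfies $\operatorname{dist}(\hat x,x^\natural)\le C\nu+\tau$.*

In particular, small multiplicative noise $1+\xi$ causes error $O(\|\xi\|_\infty)$, and $\eta L$ arbitrary outliers cause no error.

The last theorem gives two converses. For the second, take $\mathbb F=\mathbb R$, $p=3r$, all $K_j=K$, and
$$f^\natural=r^{-1/2}\sum_{i=1}^rz_{i1}z_{i2}z_{i3}.\tag{3}$$
Let $\mathbb P$ be the law of $(B_1,\dots,B_p,y)$ when $e=0$ and the $h_j^\natural$ are independent and uniform on the sphere. Let $\mathbb Q$ be the law in which $y$ has the same marginal but is independent of the matrices.

**Theorem 3 (Lower Bounds).**

*(a) Let $f^\natural\in\mathcal P$ be known and $e=0$. If $L<\sum_j(K_j-1)$, then almost surely a continuum of targets, no two related by scaling, give the same measurements and signs.*

*(b) In the model (3), fix $r$ and let $L\le(1-\varepsilon)r^2K/2$ and $D=o(K)$. Then*
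$$\sup_\Psi\frac{\mathbb E_{\mathbb P}\Psi}{(\mathbb E_{\mathbb Q}\Psi^2)^{1/2}}=O(1),$$
*where $\Psi$ ranges over polynomials of degree at most $D$ in the matrices, with coefficients that are square-integrable functions of $y$.*

Part (a) shows that Theorem 1 is sharp over $\mathbb C$. Part (b) is the standard low-degree evidence of computational hardness [Kunisky et al. 2019]. It is not an unconditional lower bound on running time. For the model (3), about $3.6\,rK$ measurements suffice with signs, while without signs the barrier persists up to $r^2K/2$.

### 1.3 Discussion

The algorithm runs a bounded number of approximate message passing steps and then solves a sequence of convex $\ell_1$ regressions. Both stages work in the natural parameter space.

Most of the tools are known.

- The first step is the linear estimator of one-bit compressed sensing [Plan and Vershynin 2013].
- Lemma 3 is a form of state evolution [Bayati and Montanari 2011; Rangan 2011], proved by the conditioning method of Bolthausen [2014]. We include a proof to cover both fields. Robust versions of message passing are studied by Ivkov and Schramm [2026].
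- The division of variance in Lemma 2 is the Shapley allocation [Owen 2014].
- The second stage is a truncated version of the prox-linear method used by Charisopoulos et al. [2021].
- The proof of Theorem 3(b) follows the usual Hermite calculation [Kunisky et al. 2019].

Romanov and Gavish [2018] observed empirically that message passing approaches the parameter count in matrix recovery from dense Gaussian measurements. Troiani et al. [2025] and Defilippis et al. [2026] study its limits in multi-index models, where the gaps can be large. The new ingredient here is the information inequality of Lemmas 1 and 2, which holds for every multilinear polynomial and at every level of accuracy.

We do not prove a sharp threshold over $\mathbb R$, and $6/5$ is not optimized. The difference between the fields is geometric. For each variable, the loss of information is concentrated near one point. A complex sign is informative near two lines, whereas a real sign is informative only near one point.

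The subspaces must be independent and Gaussian, and $p$ is fixed. The schedule of steps comes from a compactness argument, so its length and the tolerance $\eta$ are not explicit. We report no numerical experiments.

### 1.4 Organization of the paper

Section 1.5 fixes notation. Sections 2.1, 2.2 and 2.3 prove Theorems 1, 2 and 3.

### 1.5 Notation

Complex Gaussians are circularly symmetric about their means, and a standard Gaussian $G$ has $\mathbb EG=0$ and $\mathbb E|G|^2=1$. We write $\langle u,v\rangle=u^*v$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|g\|_L=L^{-1/2}\|g\|$. "With high probability" means with probability $1-o(1)$. Limits of random quantities are in probability. The constant $C$ may change from line to line.

## 2 Technical Proofs

For Theorems 1 and 2, we first fix the aspect ratios. Choose an integer $m$ with $(1+\varepsilon)^{-1}+\alpha p/m<1$. Let $k_j$ be the least multiple of $1/m$ exceeding $K_j/L$. Append fresh Gaussian columns to $B_j$, and zeros to $h_j^\natural$, so that
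$$K_j=\lfloor k_jL\rfloor,\qquad \sigma:=\alpha\sum_jk_j<1.\tag{4}$$
Only finitely many vectors $(k_j)$ occur, so we may fix one. With high probability $\|B_j\|\le3\sqrt L$ for all $j$, and we use this bound without comment.

### 2.1 Proof of Theorem 1

We begin with an inequality in one variable. For $a\in\mathbb F$ and a standard Gaussian $G$, let
$$\iota(a)=\mathbb E\big|\mathbb E[G\mid\operatorname{sign}(a+G)]\big|^2.$$

**Lemma 1.** *Let $a$ be a centered Gaussian of variance $\rho>0$. Let $\gamma,\kappa\ge0$, $c\in\mathbb F$, and $U=1+\gamma+\kappa+|a-c|^2$. Then*
$$\alpha\Big(1+\frac1\rho\Big)\,\mathbb E\Big[\frac\gamma U+\iota(a)\Big(1-\frac\gamma U\Big)^2\Big]\ \ge\ \Big(\gamma+\frac12\Big)\mathbb E\frac1U.\tag{5}$$

*Proof.* Let $\xi,\xi'$ be independent real standard Gaussians, with density $\phi$ and distribution function $\Phi$. Over $\mathbb R$ we have $\iota=\phi^2/(\Phi(1-\Phi))$. Also
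$$1-4\Phi(t)(1-\Phi(t))=\Pr(|\xi|\le|t|)^2\ge\Pr(\xi^2+\xi'^2\le t^2)=1-e^{-t^2/2}.$$
Hence $\iota(t)\ge\frac2\pi e^{-t^2/2}$. Over $\mathbb C$, writing $a=(a'+ia'')/\sqrt2$, it follows that $\iota(a)\ge\frac1\pi(e^{-a'^2/2}+e^{-a''^2/2})$. Call these lower bounds $\iota_0$, and put $q=1-\gamma/U$. It suffices to prove
$$\alpha(1+1/\rho)\,\mathbb E[\iota_0q^2]\ge\big(\tfrac12-(\alpha-1)\gamma-\alpha\gamma/\rho\big)\,\mathbb E[1/U].\tag{6}$$

We may assume that the bracket on the right is positive. Setting $\kappa=0$ decreases the left side and increases the right side. So does setting $c=0$. This follows from Anderson's inequality [Anderson 1955]: a centered Gaussian measure gives a ball the most mass when the ball is centered. It applies on the left because $\iota_0$ times the density of $a$ is a sum of multiples of centered Gaussian densities. We therefore take $\kappa=c=0$.

*Complex case.* Put $\lambda=\gamma/(1+\gamma)$ and $t=\rho/(1+\gamma)$. Then $2\lambda/t=2\gamma/\rho<1$. The variable $|a|^2/\rho$ is standard exponential, so
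$$\rho\,\mathbb E[1/U]=\int_0^\infty\frac{e^{-v}\,dv}{v+1/t}\le\log(1+t)\le0.81\sqrt t.$$
The first inequality is the classical exponential integral bound [Abramowitz and Stegun 1964, 5.1.20]. For the second, $\log(1+u^2)$ lies below its chord on $[0,1]$, and below its tangent at $u=2$ on $[1,\infty)$.

For every $b\ge0$,
$$\frac1{1+tb^2}=\min_v\Big\{(1-vb)^2+\frac{v^2}t\Big\}\le(1-b)_+^2+\frac1t.$$
Take $b=|\xi|/\sqrt2$ and bound $\phi$ by $\phi(0)$. This gives
$$\mathbb E\frac1{1+t\xi^2/2}\le\frac2{3\sqrt\pi}+\frac1t\le0.38+\frac1t.$$
Now $q\ge q_0:=1-\gamma/(1+\gamma+a''^2/2)$, and $a''$ has the law of $\sqrt\rho\,\xi$. By the weighted AM–GM inequality,
$$
\begin{aligned}
\mathbb Eq_0\ge1-0.38\lambda-\frac\lambda t
&\ge\frac{0.41}4+\frac{1-\lambda}4+\frac{1-2\lambda/t}2\\
&\ge\big(0.41(1-\lambda)\big)^{1/4}(1-2\lambda/t)^{1/2}.
\end{aligned}
$$
The two terms of $\iota_0$ contribute equally to (6). Moreover $\mathbb Ee^{-a'^2/2}=(1+\rho)^{-1/2}$, and $a'$ is independent of $q_0$. Thus $2\rho$ times the left side of (6) is at least
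$$\frac4\pi\sqrt{1+\rho}\,(\mathbb Eq_0)^2\ge\frac{4\sqrt{0.41}}\pi\sqrt t\,(1-2\lambda/t),$$
where we used $t=\rho(1-\lambda)$. The constant exceeds $0.815$. On the other hand, $2\rho$ times the right side of (6) is at most $0.81\sqrt t\,(1-2\lambda/t)$.

*Real case.* Here $\gamma<5/2$. Bounding the density of $a$ by its maximum gives
$$\mathbb E[1/U]\le\sqrt{\pi/2}\,\big(\rho(1+\gamma)\big)^{-1/2}.$$
Put $t=\rho/(1+\rho)$. Weighting by $e^{-a^2/2}$ changes the variance of $a$ to $t$. Since $q=(1+\gamma/(1+a^2))^{-1}$, Jensen's inequality gives
$$(1+1/\rho)\,\mathbb E[\iota_0q^2]\ge\frac2{\pi\sqrt{\rho t}}\,(1+\gamma M)^{-2},\qquad M=\mathbb E\frac1{1+t\xi^2}.$$
With $b=t^{-1/2}$, we have $M=b(1-\Phi(b))/\phi(b)$. The bound $(1-\Phi(b))/\phi(b)\le4/(3b+\sqrt{b^2+8})$ of Sampford [1953] yields
$$M\le\frac4{3+\sqrt{1+8t}}\le\frac23t^{-1/4}.$$
The last step uses AM–GM and $1+8t\ge9t$. Hence $(1+\gamma M)^{-2}\ge\sqrt t\,(1+2\gamma/3)^{-2}$, and (6) follows from
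$$H(\gamma):=\frac{(1/2-\gamma/5)(1+2\gamma/3)^2}{\sqrt{1+\gamma}}\le\frac65\Big(\frac2\pi\Big)^{3/2}=0.6095\ldots$$
To check this, note that $\log H$ is concave on $[0,5/2)$. At $\gamma=0.8$ we have $H<0.596$ and $0<(\log H)'<0.004$. Therefore $H<0.596\,e^{0.004\cdot1.7}<0.601$ throughout. ∎

We next describe one row of the problem at an intermediate level of accuracy. For $\rho\in(0,\infty)^p$, let
$$Y=f(W),\qquad S_j=\operatorname{sign}W_j,\qquad\Omega_j=W_j+\Xi_j.\tag{7}$$
The $W_j$ and $\Xi_j$ are independent centered Gaussians of variances $1$ and $1/\rho_j$, and $f\in\mathcal P$. Put $\Delta_j=1/(1+\rho_j)$. Then
$$W_j=\sqrt{\Delta_j}\,(a_j+G_j),\qquad a_j=\rho_j\sqrt{\Delta_j}\,\Omega_j,$$
where $a_j$ has variance $\rho_j$ and $G$ is a standard Gaussian vector independent of $\Omega$. The information that the row carries about $G_j$ is
$$I_j=\mathbb E\big|\mathbb E[G_j\mid Y,S,\Omega]\big|^2.$$

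Given $a$, expand $Y=\sum_JY_JG_J$ and define
$$V=\sum_{J\ne\emptyset}|Y_J|^2,\qquad\pi_j=\mathbb E\Big[\frac1V\sum_{J\ni j}\frac{|Y_J|^2}{|J|}\Big].$$
Thus $V$ is the conditional variance of $Y$, and $\sum_j\pi_j=1$.

**Lemma 2.** *For all $f\in\mathcal P$, $\rho$ and $j$, we have $\alpha(1+1/\rho_j)I_j\ge\pi_j$.*

*Proof.* Condition on $a$. By multilinearity, $Y=(a_j+G_j)P+Q$, where $(P,Q)$ is independent of $G_j$. Hence
$$Y-\mathbb EY=G_j\,\mathbb EP+N,\qquad\mathbb E[N\mid G_j]=0.$$
Let $\chi=|\mathbb EP|^2/V$, so that $\mathbb E|N|^2=(1-\chi)V$. Let $\hat G=\mathbb E[G_j\mid S_j]$, and estimate $G_j$ by
$$\overline{\mathbb EP}\,(Y-\mathbb EY)/V+(1-\chi)\hat G.$$
The error is $(1-\chi)(G_j-\hat G)-\overline{\mathbb EP}\,N/V$. Its two terms are orthogonal, so its variance is $1-\chi-\iota(a_j)(1-\chi)^2$. Averaging over $a$ gives
$$I_j\ge\mathbb E\big[\chi+\iota(a_j)(1-\chi)^2\big].\tag{8}$$

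Given $a$, the sets $J\ni j$ with $|J|\ge2$ contribute exactly $\operatorname{Var}P$ to $V$. Therefore
$$\pi_j\le\mathbb E\big[\chi+\operatorname{Var}P/(2V)\big].\tag{9}$$
We compare (8) and (9) for fixed $(a_i)_{i\ne j}$. If $\operatorname{Var}P=0$, the comparison is immediate. Otherwise, completing the square gives
$$V=|\mathbb EP|^2+\operatorname{Var}P+\operatorname{Var}(a_jP+Q)=U\operatorname{Var}P,$$
where $U=1+\gamma+\kappa+|a_j-c|^2$ and $\gamma=|\mathbb EP|^2/\operatorname{Var}P$. The numbers $\gamma,\kappa\ge0$ and $c$ do not depend on $a_j$. Since $\chi=\gamma/U$, Lemma 1 completes the proof. ∎

We now define the first stage. It maintains $u_j\in\mathbb F^{K_j}$ and $\omega_j\in\mathbb F^L$, all initially zero. A *step* $(j,\varphi,b)$ performs, in order,
$$g=\varphi(y,s,\omega),\qquad u_j\leftarrow B_j^*g/L-bu_j,\qquad\omega_j\leftarrow B_ju_j-k_jg.\tag{10}$$
Here $\varphi$ acts row by row, is bounded, and is Lipschitz in $(y,\omega)$. A *schedule* is a finite sequence of steps that does not depend on $L$.

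A step is *centered* if, in the current model (7), the orthogonal projection of $\varphi(Y,S,\Omega)$ onto $\operatorname{span}(W_j,\Omega_j)$ is $W_j+b\Omega_j$. For a block that has not been updated, we use $\Omega_j=0$ and $b=0$.

**Lemma 3.** *Run a schedule of centered steps on noiseless data generated by $f$. Up to errors $o(1)$ in $\|\cdot\|_L$, the rows of $(w^\natural,\omega)$ are i.i.d. copies of $(W,\Omega)$ in (7). Moreover $\|u_j-h_j^\natural\|^2\to1/\rho_j$ for each updated block. The step $(j,\varphi,b)$ replaces $1/\rho_j$ by $k_j\mathbb E|\varphi|^2$ and leaves the other $\rho_i$ unchanged.*

*Proof.* Omit the block index, and number the earlier steps on a block by $t$. Put $v_t=u_t-h^\natural$ and $\xi_t=\omega_t-w^\natural$, so that $Bv_t=\xi_t+kg_t$. We prove two statements by induction.

(i) Up to $o(1)$, the rows of all the $w^\natural$ and $\xi_t$ are i.i.d. copies of a Gaussian vector with independent blocks. In each block, $(\Xi_t)$ is independent of $W$ and has covariance $\Gamma_{tt'}=k\,\mathbb E[\bar\varphi_t\varphi_{t'}]$.

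(ii) We have $\langle v_t,v_{t'}\rangle\to\Gamma_{tt'}$ and $\langle h^\natural,v_t\rangle\to0$.

Consider a new step, producing $g$, $v$ and $\xi$. By (i) and the Lipschitz property, empirical inner products of $g$ with earlier row vectors converge to the corresponding expectations. Centering gives $\mathbb E\bar W\varphi=1+b$ and $\mathbb E\bar\Xi_t\varphi=b\,\mathbb E\bar\Xi_t\Xi_{\rm old}$. It follows that
$$\langle h^\natural,v\rangle\to0,\qquad\langle v_t,v\rangle\to k\,\mathbb E\bar\varphi_t\varphi.\tag{11}$$

We keep $\Gamma$ invertible by omitting redundant steps, as explained below. Write $\varphi=\sum_t\beta_t\varphi_t+\varphi^\perp$, with $\varphi^\perp$ orthogonal to all $\varphi_t$. Let $\mathcal U=\operatorname{span}(h^\natural,v_t)$ and $\mathcal G=\operatorname{span}(g_t)$. Put $n=P_{\mathcal U}^\perp v$ and $g'=P_{\mathcal G}^\perp g$. By (11) and the convergence of inner products,
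$$v=\sum_t\beta_tv_t+n+o(1),\qquad g=\sum_t\beta_tg_t+g'+o(1).$$

The past reveals $B$ only on $\mathcal U$ and $B^*$ only on $\mathcal G$. Also $B^*\mathcal G\subseteq\mathcal U$. Conditionally on the past, therefore,
$$B=BP_{\mathcal U}+P_{\mathcal G}^\perp\tilde BP_{\mathcal U}^\perp$$
for a fresh Gaussian matrix $\tilde B$. Hence $n=P_{\mathcal U}^\perp\tilde B^*g'/L$ and $\|n\|^2\to k\,\mathbb E|\varphi^\perp|^2$.

If $\varphi^\perp=0$, then $(v,\xi)$ is within $o(1)$ of $\sum_t\beta_t(v_t,\xi_t)$. We replace it by this combination and do not add the step to the list. This changes later vectors by $o(1)$.

Otherwise, condition also on $n$. We have $\langle g',Bn\rangle=L\|n\|^2$, so the component of $Bn$ along $g'$ is $(k+o(1))g'$. Its component in $\mathcal G$ vanishes, and its remaining component is fresh Gaussian. Since $\dim\mathcal G$ is bounded,
$$Bn=kg'+\|n\|\zeta+o(1)$$
for an independent standard Gaussian vector $\zeta$. Thus
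$$\xi=Bv-kg=\sum_t\beta_t\xi_t+\|n\|\zeta+o(1),$$
which proves (i) and (ii) for the new step. ∎

**Lemma 4.** *For every $f\in\mathcal P$ and $\Lambda>0$, some schedule of centered steps ends with $\min_j\rho_j>\Lambda$.*

*Proof.* In both fields, $\mu:=\mathbb E[\bar W_jS_j]=\sqrt{2/\pi}$. Begin with the centered steps $(j,S_j/\mu,0)$, which give $\rho_j=\mu^2/k_j>0$.

For a later step, note that $\operatorname{span}(W_j,\Omega_j)=\operatorname{span}(G_j,\Omega_j)$. Hence $\varphi$ is centered for some $b$ exactly when $\mathbb E[\bar G_j\varphi]=\sqrt{\Delta_j}$. The function $\sqrt{\Delta_j}\,\mathbb E[G_j\mid Y,S,\Omega]/I_j$ has this property and has second moment $\Delta_j/I_j$. Approximate it in $L^2$ by bounded Lipschitz functions and rescale. By Lemmas 3 and 2, one step can bring $\rho_j$ arbitrarily close to
$$\frac{(1+\rho_j)I_j}{k_j}\ \ge\ \frac{\pi_j}{\alpha k_j}\,\rho_j.\tag{12}$$

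It remains to ensure that no block is left behind. Write $W_i=\sqrt{1-\Delta_i}\,A_i+\sqrt{\Delta_i}\,G_i$ with $A$ standard Gaussian. This defines $\pi_j$ for all $\Delta\in[0,1]^p\setminus\{0\}$, because
$$V\ge\Delta_i\,\mathbb E\big[|\partial_if(W)|^2\mid A\big]>0$$
almost surely when $\Delta_i>0$. By dominated convergence, $\pi_j$ is continuous in $\Delta$. It vanishes when $\Delta_j=0$.

Fix $\sigma'\in(\sigma,1)$. By compactness there is $\Lambda'>\Lambda$ such that
$$\sum_{j:\ \rho_j<\Lambda'}\pi_j\ge\sigma'\qquad\text{whenever }\min_i\rho_i\le\Lambda.$$
By (4), some $j$ with $\rho_j<\Lambda'$ then has $\pi_j/(\alpha k_j)\ge\sigma'/\sigma$. By (12), we can multiply this $\rho_j$ by at least $\sqrt{\sigma'/\sigma}>1$. This can happen only finitely often. ∎

The schedule in Lemma 4 depends on $f$. We now remove this dependence. Say that $(y',s')$ is *$\eta$-close* to $(y,s)$ if
$$\frac1L\sum_\ell\Big(\min\{|y'_\ell-y_\ell|,1\}+\mathbf 1\{s'_\ell\ne s_\ell\}\Big)\le\eta,$$
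where $s_\ell$ collects the $p$ signs in row $\ell$.

**Lemma 5.** *For every $\delta_0>0$, there are $\eta_0>0$ and a polynomial-time procedure with the following property. With high probability, uniformly in $f^\natural\in\mathcal P$, every input that is $\eta_0$-close to the noiseless data yields an output $x^0$ with $\|x^0-x^\natural\|\le\delta_0$.*

*Proof.* For each $f\in\mathcal P$, Lemmas 3 and 4 give a schedule that estimates $(h_1^\natural,\dots,h_p^\natural)$ to within $\delta_0/4$ from the data $(f(w^\natural),s)$. Each step is Lipschitz, and each $\varphi$ is bounded. Passing to $\eta$-close data therefore changes the output by at most $C_f\sqrt\eta$.

The empirical Gram matrix of the $2^p$ monomials in $w^\natural$ tends to the identity. With high probability, $\|f'(w^\natural)-f(w^\natural)\|_L\le2\|f'-f\|$ for all $f'$. Hence there is $r_f>0$ such that the schedule for $f$ has error at most $\delta_0/2$ whenever $\|f^\natural-f\|\le r_f$ and the input is $r_f$-close to the noiseless data. Cover $\mathcal P$ by finitely many balls of radii $r_f/3$.

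To select a ball, we estimate $f^\natural$ from the signs. Independence gives
$$\mathbb E\Big[f^\natural(W)\prod_{j\in J}\bar S_j\Big]=\mu^{|J|}c_J^\natural.$$
Use the empirical version of this identity, with each $y_\ell$ clipped to modulus $T\ge1$. On $\eta_0$-close data, the resulting $\hat f$ has error at most $C(1/T+T\eta_0)+o(1)$, uniformly over $\mathcal P$.

Choose $T$ and then $\eta_0$ so that this error and $\eta_0$ are smaller than $\delta_0/2$ and all the radii in the cover. Some center $f$ satisfies $\|\hat f-f\|\le2r_f/3$, and every such center satisfies $\|f^\natural-f\|\le r_f$. Run its schedule and output $(\hat f,u_1,\dots,u_p)$. ∎

We turn to the second stage. For $x=(f,h_1,\dots,h_p)$, put
$$z_\ell(x)=\big(f,(B_1h_1)_\ell,\dots,(B_ph_p)_\ell\big).$$
This is linear in $x$, and $\sum_\ell\|z_\ell(x)\|^2\le9L\|x\|^2$. Let $F(f,w)=f(w)$ be the evaluation map, which is a polynomial. Define the linearized measurements
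$$\mathcal J_\ell(x)v=DF(z_\ell(x))\,z_\ell(v).$$

Choose $\theta>0$ with $\sum_jk_j\le1-7\theta$. Let $R(x)=\{\ell:\|z_\ell(x)\|\le T\}$. By Markov's inequality, we can fix $T$ so that $|R(x)|\ge(1-\theta)L$ whenever $\|x-x^\natural\|\le1$. By Cauchy–Schwarz,
$$\sum_{\ell\in R}|\mathcal J_\ell(x)v|\le C\sqrt{|R|L}\,\|v\|\qquad\text{for all }R\subseteq R(x).\tag{13}$$

**Lemma 6.** *There is $c_0>0$ such that the following holds with high probability. For all $R\subseteq R(x^\natural)$ with $|R|\ge(1-3\theta)L$, and all $v=(g,v_1,\dots,v_p)$ with $v_j\perp h_j^\natural$,*
$$\sum_{\ell\in R}|\mathcal J_\ell(x^\natural)v|\ge c_0L\|v\|.$$

*Proof.* Take $\|v\|=1$. Writing $w_\ell$ for row $\ell$ of $w^\natural$, we have
$$\mathcal J_\ell(x^\natural)v=g(w_\ell)+\sum_j\partial_jf^\natural(w_\ell)\,(B_jv_j)_\ell.$$
A nonzero polynomial in Gaussian variables is almost surely nonzero. By compactness and the uniform law of large numbers, there is $t_0>0$ such that two statements hold with high probability. First, every unit $g$ has $|g(w_\ell)|\ge t_0$ on at least $3L/4$ rows. Second, all but $\theta L$ rows are *good*, meaning that $\min_j|\partial_jf^\natural(w_\ell)|\ge t_0$.

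Since $|R|\ge L/2$, the first statement and (13) prove the lemma when $\sum_j\|v_j\|^2\le t_1^2$, for a small constant $t_1$.

Let $\beta=\dim_{\mathbb R}\mathbb F$. For large $L$ and $t<1$, the remaining unit vectors contain a $t$-net of size at most $(3/t)^{\beta(1-6\theta)L}$. Condition on $w^\natural$, which is independent of the vectors $B_jv_j$. For a fixed net point $v'$, the variables $\mathcal J_\ell(x^\natural)v'$ are independent Gaussians. On good rows their variances are at least $t_0^2t_1^2$.

Suppose that some remaining $v$ and some $R$ give a sum at most $tL$. By (13), a neighboring net point $v'$ gives a sum at most $CtL$. Then $|\mathcal J_\ell(x^\natural)v'|\le Ct/\theta$ on at least $(1-5\theta)L$ good rows. A union bound shows that this has probability at most
$$(3/t)^{\beta(1-6\theta)L}\;2^L\,(Ct/\theta)^{\beta(1-5\theta)L}.$$
For a sufficiently small constant $t$, this tends to zero. ∎

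Fix the scaling by working in $x^0+\mathcal T$, where $\mathcal T=\{v:v_j\perp h_j^0\text{ for all }j\}$. If $x^0$ is close to $x^\natural$, this affine space contains a unique rescaling $\tilde x$ of $x^\natural$, and $\|\tilde x-x^\natural\|\le C\|x^0-x^\natural\|$.

Let $\operatorname{clip}$ be the projection onto the unit ball of $\mathbb F$. The second stage repeats the convex update
$$x^+\in x+\operatorname*{argmin}_{v\in\mathcal T}\sum_{\ell\in R(x)}\Big|\operatorname{clip}\big(y_\ell-F(z_\ell(x))\big)-\mathcal J_\ell(x)v\Big|.\tag{14}$$
We allow noise in the next lemma, for use in Section 2.2.

**Lemma 7.** *There are $\delta_1,\eta_1,C_1>0$ such that the following holds with high probability. Suppose that $x^0$ and $x\in x^0+\mathcal T$ are within $\delta_1$ of $x^\natural$. Then, for every $e$ and every $E$ with $|E|\le\eta_1L$,*
$$\|x^+-\tilde x\|\le C_1\Big(\|x-\tilde x\|^2+\frac1L\sum_{\ell\notin E}|e_\ell|\Big).$$

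*Proof.* Every $v\in\mathcal T$ is within $\delta_1\|v\|$ of a vector allowed in Lemma 6. On $R(x)\cap R(x^\natural)$,
$$|\mathcal J_\ell(x)v-\mathcal J_\ell(x^\natural)v|\le C\|z_\ell(x-x^\natural)\|\,\|z_\ell(v)\|.$$
These differences sum to at most $C\delta_1L\|v\|$. Apply Lemma 6 to $(R(x)\cap R(x^\natural))\setminus E$, and apply (13) to $R(x)\cap E$. For small $\delta_1$ and small $\eta_1\le\theta$, we get
$$\sum_{R(x)\setminus E}|\mathcal J_\ell(x)v|-\sum_{R(x)\cap E}|\mathcal J_\ell(x)v|\ge\frac{c_0}2L\|v\|\qquad(v\in\mathcal T).\tag{15}$$

For $\|z\|\le T$ and every $\zeta$,
$$\big|\operatorname{clip}(F(z+\zeta)-F(z))-DF(z)\zeta\big|\le C\|\zeta\|^2.$$
For small $\zeta$ the clipping is inactive, and this is Taylor's theorem. For other $\zeta$, the left side is at most $1+C\|\zeta\|$.

Let $r_\ell$ be the residual in (14) at the feasible step $\tilde x-x$. Since $\operatorname{clip}$ is $1$-Lipschitz,
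$$|r_\ell|\le C\|z_\ell(\tilde x-x)\|^2+|e_\ell|.$$
Put $v=x^+-\tilde x$. By optimality and the triangle inequality, the left side of (15) is at most $2\sum_{R(x)\setminus E}|r_\ell|$. The lemma follows. ∎

**Proof of Theorem 1.** Choose $r_0\le\min\{\delta_1/2,\,1/(2C_1)\}$. Apply Lemma 5 with $\delta_0$ so small that $\|x^0-\tilde x\|\le r_0$, that $\|\tilde x-x^\natural\|\le\delta_1/2$, and that the scalars defining $\tilde x$ are within $1/2$ of one.

By Lemma 7, each update (14) at least halves the distance to $\tilde x$. Thus $O(\log(2/\tau))$ updates suffice. Finally, delete the coordinates appended in (4), which cannot increase the error.

Each update is a linear program over $\mathbb R$ and a second-order cone program over $\mathbb C$. The proof of Lemma 7 shows that an objective error $L\tau'$ adds only $O(\tau')$ to its bound. It therefore suffices to solve each program to accuracy proportional to $\tau$, which takes polynomial time. ∎

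### 2.2 Proof of Theorem 2

Keep the constants of Section 2.1, and let
$$\eta=\min\{\eta_0/3,\ \eta_1,\ r_0/(4C_1)\}.$$
The corrupted data are $3\eta$-close to the noiseless data. Lemma 5 therefore gives the same guarantee for $x^0$ as before.

Apply Lemma 7 with the set $E$ that attains $\nu$. By induction, the iterates $x^t$ stay within $r_0$ of $\tilde x$ and satisfy
$$\|x^t-\tilde x\|\le2^{-t}r_0+2C_1\nu.$$
The events in Lemmas 5 and 7 do not depend on the corruption. The bound thus holds simultaneously for all admissible corruptions. ∎

### 2.3 Proof of Theorem 3

*Part (a).* Consider the map that sends $(v_j)$, with $v_j\perp h_j^\natural$, to the measurements of $(h_j^\natural+v_j)$. Row $\ell$ of its derivative at zero consists of the blocks $\partial_jf^\natural(w_\ell)\,b_{j\ell}$. Here $b_{j\ell}$ is row $\ell$ of $B_j$ restricted to $(h_j^\natural)^\perp$.

Given $w^\natural$, these rows are independent nondegenerate Gaussians almost surely. The derivative therefore has rank $L$. By the implicit function theorem, the fiber through zero has positive dimension. Its points near zero have the same signs as the target, and no two are related by scaling.

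*Part (b).* For $\mathbf n\in\mathbb N^p$, let $H_{\mathbf n}$ be the orthonormal Hermite polynomial, and put
$$\zeta_{\mathbf n}=\mathbb E\big(\mathbb E[H_{\mathbf n}(W)\mid Y]\big)^2\le1.$$
Flipping two signs within one triple preserves $Y$. Hence $\zeta_{\mathbf n}=0$ for $|\mathbf n|\in\{1,2\}$, unless $\mathbf n=2\mathbf e_j$.

Given the second and third variables of every triple, $Y$ is a multiple of one standard Gaussian coordinate $\xi$ of $(W_{11},\dots,W_{r1})$, in a suitable orthonormal basis. The other coordinates are independent of $Y$. By symmetry,
$$r\,\mathbb E[W_{11}^2-1\mid Y]=\mathbb E\Big[\sum_i(W_{i1}^2-1)\,\Big|\,Y\Big]=\mathbb E[\xi^2-1\mid Y].$$
It follows that $\zeta_{2\mathbf e_j}\le r^{-2}$ for every $j$.

For fixed $(h_j)$ and one row $(b_1,\dots,b_p,y)$, the planted expectation is represented on polynomials, relative to $\mathbb Q$, by
$$\sum_{\mathbf n}\mathbb E[H_{\mathbf n}(W)\mid Y=y]\;H_{\mathbf n}\big(\langle b_1,h_1\rangle,\dots,\langle b_p,h_p\rangle\big).$$
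Let $q_j=\langle h_j,h_j'\rangle$ be the overlaps of two independent targets. By Hermite orthogonality, the square of the supremum in the theorem is
$$\mathbb E\Big[\Big(\sum_{\mathbf n}\zeta_{\mathbf n}q^{\mathbf n}\Big)^L\Big]_{\le D}\le\mathbb E\big[e^{L\psi(q)}\big]_{\le D},\qquad\psi(q)=\sum_{\mathbf n\ne0}\zeta_{\mathbf n}|q^{\mathbf n}|.$$
The brackets retain terms of total degree at most $D$.

Near zero, $\psi(q)\le(r^{-2}+C\|q\|)\|q\|^2$. Hence there is $q_0>0$ such that
$$L\psi(q)\le(1-\varepsilon/2)K\|q\|^2/2\qquad\text{for }\|q\|\le q_0.$$
The variables $\sqrt K q_j$ are independent, and their even moments are at most those of a standard Gaussian. This region therefore contributes at most $(\varepsilon/2)^{-p/2}$.

The region $\|q\|>q_0$ has probability $e^{-\Omega(K)}$. Take $D\ge1$ and $t=\sqrt{D/K}$. Since every $|q_j|\le1$, the truncated series is at most
$$t^{-D}e^{L\psi(t,\dots,t)}\le(K/D)^{D/2}e^{CD}=e^{o(K)}.$$
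This region contributes $o(1)$. ∎
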